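# The Exact Price of an Unknown Prior in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who runs pricing experiments for $N$ products, each lasting $T$ periods, when the linear demand curves of the products come from a shared unknown prior. Earlier work bounds the cost of not knowing the prior by $\tilde O(\sqrt{NT})$, relative to Thompson sampling with the true prior. We compute this cost exactly in the long-horizon limit, relative to the Bayes-optimal policy, for all smooth compactly supported priors with interior optimal prices. First, we solve the single-product problem up to an additive $o(1)$: we find the optimal Bayes regret including its constant term, and attain it with seven prices per customer segment. Second, we show that the optimal policy for a wrong but sufficiently wide prior loses exactly a weighted Fisher divergence. Third, we show that learning across products is equivalent to online estimation of the prior's score. The resulting meta regret is $\kappa\log N$ for exponential families, with an explicit and optimal constant $\kappa$. We also find its optimal rate for nonparametric priors.

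## 1. Introduction

A retailer that launches many related products runs many related price experiments. Each experiment costs revenue, and each says something about the products that follow. Bastani, Simchi-Levi and Zhu (2022) modeled this by drawing the demand curves of $N$ products from a shared prior. They asked how much a seller loses by not knowing that prior, and bounded the loss relative to Thompson sampling with the true prior.

Such bounds leave the question open in two ways. Thompson sampling is a heuristic, so the comparison does not measure what the prior is worth to a seller who uses it optimally. In addition, an upper bound does not tell us whether the loss really grows with the horizon, or which features of the prior are worth learning.

The natural benchmark is the Bayes-optimal policy. It solves a dynamic program with no known closed form, and its regret has order $\sqrt T$. The value of the prior turns out to have order one. To find it, we must determine the value of this dynamic program up to a vanishing additive error.

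This can be done. Consider one demand curve $a-bp$, with optimal price $q=a/(2b)$, noise variance $\sigma^2$ and a smooth prior density $g(a,b)$. We prove that the smallest achievable Bayes regret is
$$
\sigma\,\mathbb E[q]\sqrt T+\frac{5\sigma^2}{2}\,\mathbb E\Big[\frac1b\Big]-\sigma^2\,\mathbb E\big[b\,s^2\big]+o(1),
\qquad s=\Big(\frac{\partial}{\partial b}+q\frac{\partial}{\partial a}\Big)\log g .
$$
A policy that attains this value can explore without using the prior. It needs the prior only to lower its final price by about $\sigma s/\sqrt T$. We show that learning across products therefore reduces exactly to estimating the function $s$.

### 1.1 Related Literature

For Gaussian priors, Bastani et al. (2022) prove meta regret $\tilde O(\sqrt{NT})$ when the covariance is known and $\tilde O((NT)^{5/6})$ when it is not, suppressing the dimension. Peleg et al. (2022) obtain $\tilde O(\sqrt{NT})$ for linear bandits with unknown mean and covariance. Kveton et al. (2021) and Basu et al. (2021) study hierarchical versions of Thompson sampling. Simchowitz et al. (2021) show that a prior with total variation error $\epsilon$ changes the reward of Thompson sampling by $\tilde O(T^2\epsilon)$. All of these guarantees grow with the horizon.

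Bayesian price experimentation goes back to Rothschild (1974). Broder and Rusmevichientong (2012), den Boer and Zwart (2014) and Keskin and Zeevi (2014) established that parametric pricing has regret of order roughly $\sqrt T$. Ban and Keskin (2021) and Chai et al. (2024) treat models with features. These results identify the order of the regret. To our knowledge, neither its constant term nor an explicit policy within $o(1)$ of the Bayes optimum was known.

We borrow several ideas. Keskin and Zeevi use the van Trees inequality to lower bound pricing regret, and our main identity refines the integration by parts behind that inequality. Our policy has the pilot, local exploration and commitment structure of Chai et al. It adds a correction stage in the spirit of triple sampling (Hall 1981), and its design targets one linear functional of the demand curve (Elfving 1952). Woodroofe (1981) proved second-order optimality results for Bayesian sequential estimation. The role of Fisher information in Gaussian Bayes risk is classical (Brown 1971, Bickel 1981). Estimation under the Fisher divergence is the score matching of Hyvärinen (2005).

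### 1.2 Main Contributions

1. *Known prior:* We compute the optimal Bayes regret up to $o(1)$ (Theorem 1). The main tool is an exact identity that holds for every policy and every horizon.
2. *Wrong prior:* We show that the loss of the Bayes-optimal policy for a wrong prior converges to a weighted Fisher divergence (Theorem 2).
3. *Algorithm:* We give a closed-form policy with seven prices per segment and compute its limiting excess regret (Theorem 3).
4. *Unknown prior:* We prove that meta dynamic pricing and online score estimation are equivalent (Theorem 4). This yields matching upper and lower bounds for parametric and nonparametric priors (Corollaries 1 and 2).

Our results take $T\to\infty$ for each $N$, and allow categorical features. They complement the finite-horizon bounds above, which allow general features and untruncated Gaussian priors.

## 2. Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $\theta_{1:i}=(\theta_1,\dots,\theta_i)$. The notation $\tilde O$ hides logarithmic factors. Unless stated otherwise, limits are taken as $T\to\infty$ with everything else fixed.

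### 2.1 Model

**Classical Formulation:** A product is sold to $d$ customer segments. In period $t\in[T]$, the seller observes a segment $j_t$, drawn independently with known probabilities $w_1,\dots,w_d>0$. She chooses $p_t\in[p_{\min},p_{\max}]$, where $0<p_{\min}<p_{\max}$, and observes
$$
D_t=a_{j_t}-b_{j_t}p_t+\varepsilon_t .
$$
The noise terms are independent $\mathcal N(0,\sigma^2)$ variables. The seller knows $\sigma$ and $T$, but not $\theta=(a_j,b_j)_{j\in[d]}$. Policies are non-anticipating and may be randomized.

The case $d=1$ is the classical linear demand model. General $d$ is the feature model of Ban and Keskin (2021) and Bastani et al. (2022) when the feature vector takes $d$ linearly independent values.

**Meta-learning Formulation:** The seller offers $N$ products in consecutive epochs of length $T$. Their parameters $\theta_1,\dots,\theta_N$ are independent draws from an unknown prior $G$, and are independent of arrivals and noise. The prior may correlate the segments.

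### 2.2 Assumptions

Let $q_j=a_j/(2b_j)$ and $\Omega=\{\theta: b_j>0,\ p_{\min}<q_j<p_{\max}\text{ for all }j\}$.

**Assumption 1 (Interior Optimal Prices).** *The support of $G$ is a compact subset of $\Omega$.*

This is a standard condition in linear pricing. It makes $q_j$ the optimal price for segment $j$, and charging $p$ instead loses $b_j(p-q_j)^2$.

**Assumption 2 (Smooth Prior).** *$G$ has a twice continuously differentiable density $g$ on $\mathbb R^{2d}$.*

We call a prior *regular* if it satisfies both assumptions. No parametric form is required. One example is a Gaussian density multiplied by a smooth cutoff and normalized.

### 2.3 Optimal Pricing with a Known Prior

The Bayes regret of a single-epoch policy $\pi$, and its optimal value, are
$$
\mathrm{BR}_T(\pi,G)=\mathbb E\sum_{t=1}^T b_{j_t}(p_t-q_{j_t})^2,\qquad \mathrm{BR}^*_T(G)=\inf_\pi \mathrm{BR}_T(\pi,G).
$$
Define
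$$
\mathcal D_j=\frac{\partial}{\partial b_j}+q_j\frac{\partial}{\partial a_j},\qquad s_G=(\mathcal D_j\log g)_{j\in[d]},\qquad \|x\|_\theta^2=\sum_{j}b_jx_j^2 ,
$$
with $s_G=0$ where $g=0$. We call $s_G$ the *score* of the prior. The derivative $\mathcal D_j$ rotates the demand curve about its optimal point. This is the change that a seller who charges the optimal price cannot detect.

Let $\mathcal I(G)=\mathbb E\|s_G(\theta)\|_\theta^2$, which is finite for regular priors (Appendix A), and let
$$
B_T(G)=\sigma\sum_j\mathbb E[q_j]\sqrt{w_jT}+\frac{5\sigma^2}{2}\sum_j\mathbb E\Big[\frac1{b_j}\Big]-\sigma^2\,\mathcal I(G).
$$

**Theorem 1.** *For every regular prior, $\mathrm{BR}^*_T(G)=B_T(G)+o(1)$.*

The last term of $B_T$ has a simple interpretation. A price deviation $x$ costs $bx^2$ and yields Fisher information $x^2/\sigma^2$ about the rotation. Information thus has unit price $\sigma^2b$, and the information in the prior is credited at that price.

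### 2.4 Meta Oracle and Meta Regret

Our meta oracle knows $G$ and prices optimally. The *meta regret* $\mathcal R_{N,T}(\pi,G)$ of an $N$-epoch policy is its total expected regret minus $N\cdot\mathrm{BR}^*_T(G)$. This oracle earns at least as much as Thompson sampling with the true prior, so our upper bounds also hold against that benchmark. For a family $\pi=(\pi_T)_{T\ge1}$ of policies, the *long-horizon meta regret* is
$$
\mathcal R_N(\pi,G)=\limsup_{T\to\infty}\mathcal R_{N,T}(\pi_T,G).
$$

We first ask what the oracle loses when it is given the wrong prior.

**Theorem 2.** *Let $G$ and $\hat G$ be regular, with densities satisfying $g\le C\hat g$ for some constant $C$. Let $\pi_T$ be any policies such that $\mathrm{BR}_T(\pi_T,\hat G)-\mathrm{BR}_T^*(\hat G)\to0$. Then*
$$
\mathrm{BR}_T(\pi_T,G)-\mathrm{BR}^*_T(G)\ \longrightarrow\ \sigma^2\,\mathbb E_G\big\|s_{\hat G}(\theta)-s_G(\theta)\big\|_\theta^2 .
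$$

The condition $g\le C\hat g$ says that the working prior is wide enough. The theorem also shows which errors matter. The optimal revenue $a_j^2/(4b_j)$ is constant along $\mathcal D_j$. Reweighting the prior by any smooth positive function of the optimal revenues therefore costs nothing in the limit.

Theorems 1 and 2 are proved in Appendix D.

## 3. `Score-DP` Algorithm

### 3.1 Overview

In each segment, the algorithm probes demand with three pairs of prices and then commits to a seventh price. The first pair gives a rough estimate. The second does almost all of the exploration. The third corrects the sum and the sum of squares of the probing prices. Prior knowledge enters only through an input function $h:\mathbb R^{2d}\to\mathbb R^d$, which is the seller's guess of $s_G$.

### 3.2 Algorithm

**Additional Notation:** Let $n_0=\lceil T^{1/3}\rceil$, $n=\lceil T^{5/9}\rceil$ and $r=T^{7/18}$. The routine $\mathrm{Pair}(v,U,Q)$ offers the two prices
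$$
v+\frac U{2n}\mp\sqrt{\frac Q{2n}-\Big(\frac U{2n}\Big)^2}
$$
to $n$ arrivals each, the lower price first. Over these arrivals, $\sum(p_t-v)=U$ and $\sum(p_t-v)^2=Q$.

> **Algorithm 1: `Score-DP`$(h)$.** Run the following stages on the arrivals of each segment $j$, with $\tau=w_jT$.
>
> 1. Offer $p_{\min}$ and then $p_{\max}$ to $n_0$ arrivals each. Let $\check a-\check bp$ be the line through the two average demands. Set $\check q=\check a/(2\check b)$ and $\check U=\sigma\sqrt\tau/(2\check b)$.
> 2. Run $\mathrm{Pair}(\check q,\ \check U,\ \check q\check U-r)$. Let $\tilde a-\tilde bp$ be the line through the two average demands of this stage. Set $\tilde q=\tilde a/(2\tilde b)$ and $U=\sigma\sqrt\tau/(2\tilde b)$.
> 3. Run $\mathrm{Pair}\big(\tilde q,\ U-\sum(p_t-\tilde q),\ \tilde qU-\sum(p_t-\tilde q)^2\big)$, where the sums cover Stages 1 and 2.
> 4. Let $M=\sum(p_t-\tilde q)D_t$, summed over Stages 1–3. Offer all remaining arrivals the price
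> $$c=\tilde q+\frac{M-\sigma^2h_j(\check\theta)}{\sigma\sqrt\tau}.$$

Here $\check\theta$ collects the Stage 1 estimates of all segments, with zeros for any segment that has not finished that stage. If a prescribed price is undefined or infeasible, the segment is offered $p_{\min}$ from then on.

Stage 3 ensures that, for every affine function $\ell$,
$$
\sum_{\text{Stages 1–3}}(p_t-\tilde q)\,\ell(p_t)=U\,\ell(2\tilde q). \tag{1}
$$
Thus $M/U$ estimates $a-2b\tilde q$, the marginal revenue at $\tilde q$. Stage 4 is a Newton step followed by an adjustment for the prior.

**Theorem 3.** *For every regular $G$ and every bounded continuous $h$,*
$$
\mathrm{BR}_T(\texttt{Score-DP}(h),G)=B_T(G)+\sigma^2\,\mathbb E\|h(\theta)-s_G(\theta)\|_\theta^2+o(1).
$$

The proof is in Appendix C. If $h$ approaches $s_G$ in $L^2(G)$ slowly enough as $T$ grows, the policy is Bayes-optimal up to $o(1)$. With $h=0$ it uses no prior at all, and its excess regret still converges to the finite constant $\sigma^2\mathcal I(G)$.

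### 3.3 "Completing the Square" Proof Strategy

Take $\sigma=1$. Fix any policy and one segment, and drop the index $j$. Let $m$ be the number of arrivals of this segment, and let sums run over those arrivals. Let $\bar p$ and $\bar D$ be the average price and demand, with $\bar p=p_{\min}$ if $m=0$. The regret in the segment is
$$
R=b\,(S+mu^2),\qquad S=\sum(p_t-\bar p)^2,\qquad u=q-\bar p .
$$
We differentiate in $\theta$, holding the observed history fixed, along the direction
$$
\partial=\frac{\partial}{\partial b}+\bar p\,\frac{\partial}{\partial a}.
$$
Unlike $\mathcal D_j$, this rotates the demand curve about the *realized* average price. Define
$$
Z=-\sum(p_t-\bar p)\varepsilon_t,\qquad W=Z+\partial\log g,\qquad \rho=\sqrt m\,u-W-\frac1{2b}.
$$

**Lemma 1.** *For every regular prior, every policy and every $T$,*
$$
\mathbb E R=\mathbb E[\sqrt m]\,\mathbb E[q]+\mathbb E\Big[b\,\partial^2\log g-\frac1{4b}\Big]+\mathbb E[b\rho^2].
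$$

The middle term has the same limit under every policy that learns. The next two lemmas also hold along any subsequence of horizons.

**Lemma 2.** *If $\mathrm{BR}_T(\pi_T,G)=o(T)$, then $\partial\log g-s_{G,j}\to0$ in $L^2$ for each segment, and*
$$
\mathrm{BR}_T(\pi_T,G)=B_T(G)+\sum_j\mathbb E\Big[b_j\rho_j^2-\frac9{4b_j}\Big]+o(1).
$$

It remains to minimize $\mathbb E[b\rho^2]$. When $S>0$, let $\hat b=b+Z/S$ be the least squares estimate of $b$, and put $\zeta=Z/\sqrt S$ and $\xi=\sum\varepsilon_t/\sqrt m$. Then
$$
b=\hat b-\zeta/\sqrt S,\qquad a=\bar D+b\bar p-\xi/\sqrt m. \tag{2}
$$
Substituting (2) into $bu=a/2-b\bar p$ and into $bZ$ gives
$$
b\rho=(A-b\,\partial\log g)+A'\zeta+(\zeta^2-1)-\frac\xi2, \tag{3}
$$
where
$$
A=\frac{\sqrt m\,(\bar D-\hat b\bar p)+1}{2},\qquad A'=\frac{\sqrt m\,\bar p}{2\sqrt S}-\hat b\sqrt S .
$$
We set $A=A'=0$ when $S=0$.

The seller observes $A$ and $A'$ and can steer them. Given her observations, however, $(\zeta,\xi)$ is nearly standard normal. She cannot cancel the last two terms of (3), whose variance is $2+\frac14$.

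**Lemma 3.** *If $\mathrm{BR}_T(\pi_T,G)=o(T)$, then for every $\Lambda\ge0$,*
$$
\mathrm{BR}_T(\pi_T,G)\ge B_T(G)+\sum_j\mathbb E\Big[\frac{(A_j-b_js_{G,j})^2\wedge\Lambda}{b_j}\Big]-o(1).
$$

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 4. `Meta-Score-DP` Algorithm

### 4.1 Overview

When $G$ is unknown, the seller can estimate its score from earlier products. We compare her problem with a purely statistical one, in which the parameters $\theta_i$ are observed directly.

A *score rule* is a sequence $h=(h_1,\dots,h_N)$ of measurable maps $h_i:\mathbb R^{2di}\to\mathbb R^d$, with coordinates $h_{i,j}$. Its cumulative risk is
$$
\mathcal S_N(h,G)=\sigma^2\sum_{i=1}^N\mathbb E\big\|h_i(\theta_{1:i})-s_G(\theta_i)\big\|_{\theta_i}^2 .
$$

### 4.2 Algorithm

> **Algorithm 2: `Meta-Score-DP`$(h)$.** In epoch $i$, run Algorithm 1 with the input function $h_i(\check\theta_1,\dots,\check\theta_{i-1},\cdot)$, where $\check\theta_l$ is the Stage 1 estimate from epoch $l$.

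**Theorem 4.** *Fix $N$.*

*(a) If $h$ is bounded and continuous, then for every regular $G$,*
$$
\lim_{T\to\infty}\mathcal R_{N,T}(\texttt{Meta-Score-DP}(h),G)=\mathcal S_N(h,G).
$$

*(b) For every family of policies $\pi$, there is a single score rule $h$ such that*
$$
\mathcal R_N(\pi,G)\ge\mathcal S_N(h,G)\qquad\text{for every regular }G .
$$

We apply the theorem to two classes of priors. First, let $g_0$ be a regular density and let $\phi:\mathbb R^{2d}\to\mathbb R^k$ be twice continuously differentiable. Let $G_\eta$ have density
$$
g_\eta=g_0\exp(\eta^\top\phi-\Psi(\eta)),
$$
where $\Psi$ is the log normalizing constant. Taking $\phi$ to list the linear and quadratic monomials gives smoothly truncated Gaussians with unknown mean and covariance. Assume that $F_\eta=\mathrm{Cov}_\eta(\phi)$ is nonsingular, and define
$$
J_\eta=\sum_j\mathbb E_\eta\big[b_j\,(\mathcal D_j\phi)(\mathcal D_j\phi)^\top\big],\qquad \kappa(\eta)=\sigma^2\operatorname{tr}(F_\eta^{-1}J_\eta).
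$$

**Corollary 1 (Parametric Priors).** *For every compact $\mathcal K\subset\mathbb R^k$, there are score rules for which Algorithm 2 satisfies, as $N\to\infty$,*
$$
\mathcal R_N(\pi,G_\eta)=\kappa(\eta)\log N+O(1)\qquad\text{uniformly in }\eta\in\mathcal K .
$$
*Conversely, for every $\eta_0$ and every neighborhood $\mathcal U$ of $\eta_0$,*
$$
\inf_\pi\sup_{\eta\in\mathcal U}\mathcal R_N(\pi,G_\eta)\ge(\kappa(\eta_0)-o(1))\log N .
$$

Meta regret bounds of order $\sqrt{NT}$ give no finite bound on $\mathcal R_N$. Corollary 1 identifies its growth and its leading constant, against the strongest benchmark that knows the prior.

Second, fix a regular prior $G_0$ with density $g_0$, a closed cube $\mathcal Q$ on which $g_0\ge2c_0>0$, and an integer $\gamma\ge2$. Let $\mathcal G_\gamma$ consist of the densities $g_0+f$, where $f\in C^\gamma$ is supported in $\mathcal Q$, has integral zero, satisfies $|f|\le c_0$, and has all derivatives of order at most $\gamma$ bounded by one.

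**Corollary 2 (Nonparametric Priors).** *As $N\to\infty$,*
$$
\inf_\pi\sup_{G\in\mathcal G_\gamma}\mathcal R_N(\pi,G)=\Theta\big(N^{(d+1)/(d+\gamma)}\big).
$$

### 4.3 Proof Strategy

Part (a) of Theorem 4 follows from the analysis of Algorithm 1, because the Stage 1 estimates are consistent.

For part (b), Lemma 3 says that any policy implicitly reports $A_j/b_j$ as its estimate of the score, and pays for the error. The law of this report given $\theta_{1:i}$ does not depend on $G$. A compactness argument then extracts one limiting score rule that serves for all priors. The corollaries follow from standard estimation bounds. Details are in Appendices C and E.

## 5. Discussion & Conclusions

For long experiments with linear demand, the price of an unknown smooth prior has an exact description. The terms of order $\sqrt T$ can be attained without knowing the prior. What transfers between products is the score $s_G$, and the seller pays her weighted squared error in estimating it.

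Our analysis has limits. We do not bound the $o(1)$ terms uniformly in $N$, so the results do not address many very short experiments. The stage lengths are chosen for the asymptotic proof and have not been tuned numerically. We also leave open continuous features, substitution between products, and priors that put mass on boundary optimal prices.

## References

Ban, G.-Y., N. B. Keskin. 2021. Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science* 67(9).

Bastani, H., D. Simchi-Levi, R. Zhu. 2022. Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3). arXiv:1902.10918.

Basu, S., B. Kveton, M. Zaheer, C. Szepesvári. 2021. No regrets for learning the prior in bandits. arXiv:2107.06196.

Bickel, P. J. 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9.

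Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Brown, L. D. 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

Chai, J., Y. Duan, J. Fan, K. Wang. 2024. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3).

Elfving, G. 1952. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23.

Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gross, L. 1975. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

Hall, P. 1981. Asymptotic theory of triple sampling for sequential estimation of a mean. *Annals of Statistics* 9.

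Hyvärinen, A. 2005. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Kveton, B., M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier, C. Szepesvári. 2021. Meta-Thompson sampling. arXiv:2102.06129.

Peleg, A., N. Pearl, R. Meir. 2022. Metalearning linear bandits by prior update. *AISTATS*. arXiv:2107.05320.

Rothschild, M. 1974. A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9.

Simchowitz, M., C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, R. E. Schapire. 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

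Woodroofe, M. 1981. A.P.O. rules are asymptotically non deficient for estimation with squared error loss. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 58.

# Appendix

Dividing demand by $\sigma$ divides $\theta$ and the regret by $\sigma$, and multiplies $s_G$ and $h$ by $\sigma$. The theorems and algorithms are invariant under this change, so we take $\sigma=1$.

We write $\mathcal H$ for the full history of an epoch, including the policy's random seed. Under a fixed prior, earlier epochs are independent of the current epoch's parameter, arrivals and noise. We may therefore treat them as part of the seed.

## A. The Regret Identity

We first record two facts about a regular density. If $\|\nabla^2g\|_{op}\le C$, then
$$
0\le g(\theta-\nabla g(\theta)/C)\le g(\theta)-|\nabla g(\theta)|^2/(2C).
$$
Thus $|\nabla g|^2\le2Cg$, and compact support gives $\mathbb E|\nabla\log g|^2<\infty$.

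Next, $\nabla g=0$ on $\{g=0\}$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set, so $\nabla^2g=0$ almost everywhere on $\{g=0\}$. We may therefore ignore this set when integrating derivatives of $g$.

**Proof of Lemma 1.** Take as reference measure the laws of the seed and the arrivals, times Lebesgue measure for $\theta$ and the demands. The joint density of $(\theta,\mathcal H)$ is a constant times $gL$, where
$$
L=\exp\Big(-\frac12\sum_{t=1}^T(D_t-a_{j_t}+b_{j_t}p_t)^2\Big).
$$
With $\mathcal H$ fixed, $\partial$ has constant coefficients. In the chosen segment $\partial\varepsilon_t=p_t-\bar p$, so $\partial\log L=Z$ and $\partial Z=-S$. Hence, on $\{g>0\}$,
$$
\partial(gL)=W\,gL,\qquad \partial^2(gL)=(W^2-S+\partial^2\log g)\,gL .
$$
Let $\varphi$ be affine in $\theta$, with bounded $\mathcal H$-measurable coefficients. Integrating by parts in $\theta$, once and twice, gives
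$$
\mathbb E[\varphi W]=-\mathbb E[\partial\varphi],\qquad \mathbb E[\varphi W^2]=\mathbb E[\varphi\,(S-\partial^2\log g)]. \tag{4}
$$
There are no boundary terms, since $g$ has compact support. Fubini's theorem applies because $\mathbb E[Z^2\mid\theta]$ is bounded in $\theta$ and $\mathbb E|\nabla\log g|^2<\infty$.

Now expand
$$
b\rho^2=mbu^2+bW^2+\frac1{4b}-2\sqrt m\,buW-\sqrt m\,u+W .
$$
The function $bu=a/2-b\bar p$ is affine, with $\partial(bu)=-\bar p/2$. By (4),
$$
\mathbb EW=0,\qquad \mathbb E[2\sqrt m\,buW]=\mathbb E[\sqrt m\,\bar p],\qquad \mathbb E[bW^2]=\mathbb E[bS]-\mathbb E[b\,\partial^2\log g].
$$
Since $\bar p+u=q$, we obtain
$$
\mathbb E[b\rho^2]=\mathbb ER-\mathbb E[b\,\partial^2\log g]+\mathbb E\Big[\frac1{4b}\Big]-\mathbb E[\sqrt m\,q].
$$
The result follows because $m$ is independent of $\theta$. ∎

**Proof of Lemma 2.** We have $\mathbb E[bmu^2]=o(T)$ and $m/T\to w_j$ in probability, so $\bar p-q\to0$ in probability. Also
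$$
\partial\log g-s_{G,j}=(\bar p-q)\,\frac{\partial\log g}{\partial a}.
$$
The first factor is bounded and the second is a fixed element of $L^2(G)$. The product therefore tends to zero in $L^2$.

Write $\partial^2\log g=\partial^2g/g-(\partial\log g)^2$. The term $\partial^2g/g$ is a polynomial in $\bar p$ whose coefficients are fixed elements of $L^1(G)$. We can thus replace $\bar p$ by $q$ in the limit. With subscripts denoting partial derivatives, integration by parts gives
$$
\mathbb E\Big[b\,\frac{\partial^2g}{g}\Big]\to\int\Big(b\,g_{bb}+a\,g_{ab}+\frac{a^2}{4b}\,g_{aa}\Big)d\theta=\int\frac{g}{2b}\,d\theta .
$$
Finally, $\mathbb E\sqrt m=\sqrt{w_jT}+O(T^{-1/2})$ because $m$ is binomial. Substitute these limits into Lemma 1, sum over segments, and use $\frac12-\frac14=\frac52-\frac94$. ∎

## B. Lower Bound for Arbitrary Policies

**Proof of Lemma 3.** The proof has four steps.

*Step 1: $S\to\infty$ in probability in each segment.* Fix $K$ and let $E=\{S\le K\}$. By (4) and the Cauchy–Schwarz inequality,
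$$
\frac{p_{\min}}2\Pr(E)\le\mathbb E\Big[\mathbf 1_E\frac{\bar p}2\Big]=\mathbb E[\mathbf 1_E\,buW]\le\mathbb E[bu^2]^{1/2}\,\mathbb E[\mathbf 1_E\,bW^2]^{1/2}.
$$
The first factor tends to zero, since $u$ is bounded and tends to zero in probability. The second is bounded by (4), since $S\le K$ on $E$. Hence $\Pr(E)\to0$.

*Step 2: The posterior is asymptotically normal.* Let $S_{\min}=\min_jS_j$ and work on $\{S_{\min}>0\}$, whose probability tends to one. Given $\mathcal H$, equation (2) expresses $\theta$ as an invertible affine function of $Y=(\zeta_j,\xi_j)_{j\in[d]}$. Its linear part has norm $O(S_{\min}^{-1/2})$, because $S\le p_{\max}^2m$.

The least squares decomposition gives $L\propto e^{-|Y|^2/2}$. So the conditional law of $Y$ has density proportional to $g(\theta(Y))$ with respect to the standard normal law. By Lemma 4 in Appendix F,
$$
\mathrm{TV}\big(\mathrm{Law}(Y\mid\mathcal H),\,\mathcal N(0,I)\big)^2\le\frac{C}{S_{\min}}\,\mathbb E\big[|\nabla\log g|^2\,\big|\,\mathcal H\big]. \tag{5}
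$$
The conditional expectation has a fixed finite mean. By Step 1, the right side tends to zero in probability.

In particular, $Y$ is tight and the least squares estimate of $\theta$ is consistent. Therefore $\mathbb E[f(\theta)\mid\mathcal H]-f(\theta)\to0$ in $L^2$ for every bounded uniformly continuous $f$. By density, the same holds for every $f\in L^2(G)$. Fix a segment, write $s=s_{G,j}$, and put
$$
X=\mathbb E[bs\mid\mathcal H],\qquad V=\mathbb E[1/b\mid\mathcal H].
$$
Then $X-bs\to0$ and $V-1/b\to0$ in $L^2$.

*Step 3: A Gaussian inequality.* For independent standard normal $\zeta,\xi$, define
$$
\Phi_K(x,x')=\mathbb E\big[(x+x'\zeta+\zeta^2-1-\xi/2)^2\wedge K\big].
$$
We claim that for every $\epsilon>0$ there is a $K$ such that
$$
\Phi_K(x,x')\ge\tfrac94+(x^2\wedge\Lambda)-\epsilon\qquad\text{for all }x,x'. \tag{6}
$$
For fixed $K$, we have $\Phi_K\to K$ as $|(x,x')|\to\infty$. Since $\Phi_K$ increases with $K$, there is one closed disc outside which (6) holds for all $K\ge\Lambda+3$. On that disc, the continuous functions $\Phi_K$ increase to $x^2+x'^2+\frac94$. The convergence is uniform by Dini's theorem, which proves the claim.

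*Step 4: Conclusion.* The map $y\mapsto y^2\wedge K$ is bounded and Lipschitz. By Lemma 2 and Step 2, we may replace $b\,\partial\log g$ by $X$ in (3), and the weight $1/b$ by $V$. Conditioning on $\mathcal H$ and using (5) gives
$$
\mathbb E[b\rho^2]\ge\mathbb E\Big[\frac{(b\rho)^2\wedge K}{b}\Big]=\mathbb E\big[V\,\Phi_K(A-X,A')\big]+o(1).
$$
Apply (6), and then replace $X$ by $bs$ and $V$ by $1/b$:
$$
\mathbb E[b\rho^2]\ge\mathbb E\Big[\frac{\frac94-\epsilon+\big((A-bs)^2\wedge\Lambda\big)}{b}\Big]-o(1).
$$
Since $\epsilon$ is arbitrary, Lemma 2 completes the proof. ∎

## C. `Score-DP` Regret Analysis

**Proof of Theorem 3.** We analyze epoch $i$ of Algorithm 2 with a bounded continuous rule $h$. Theorem 3 is the case $i=1$.

Assign the $k$th arrival of segment $j$ the noise $\varepsilon_{j,k}$, taken from an infinite standard normal array independent of everything else. The six probing blocks of a segment then occupy fixed ranges of $k$. If $m=0$, set $\xi=\varepsilon_{j,1}$. Let $\mathcal E$ be the event that, in every segment:

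- the noise sum over each block is at most $\log T$ times the square root of the block length, in absolute value;
- $|\xi|\le\log T$ and $|m-\tau|\le\sqrt T\log T$;
- at least $2n_0$ arrivals occur in the first $n$ periods.

Gaussian and binomial tail bounds give $\Pr(\mathcal E^c)=O(T^{-k})$ for every $k$. The last condition ensures that all segments finish Stage 1 before any segment commits.

Steps 1–4 work on $\mathcal E$ with $T$ large. Their bounds are uniform over $\mathcal E$ and the support of $G$. Fix a segment and write $\ell(p)=a-bp$, $\tilde\ell(p)=\tilde a-\tilde bp$ and $H=h_{i,j}(\check\theta_{1:i})$.

*Step 1: The first two stages.* Stage 1 gives $\check b-b=\tilde O(T^{-1/6})$ and $\check q-q=\tilde O(T^{-1/6})$. The Stage 2 prices are $z\mp\omega$, where
$$
z=\check q+\frac{\check U}{2n}=q+\tilde O(T^{-1/18}),\qquad 2n\omega^2=\check q\check U-r-\frac{\check U^2}{2n}=\frac{q\sqrt\tau}{2b}\big(1+\tilde O(T^{-1/18})\big).
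$$
Both prices are well defined and tend to $q$, so they are feasible.

Let $\Sigma_-$ and $\Sigma_+$ be the noise sums over these two blocks. Put $\chi=(\Sigma_--\Sigma_+)/\sqrt{2n}$ and $\chi'=(\Sigma_-+\Sigma_+)/\sqrt{2n}$. Then
$$
\tilde b-b=\frac{\chi}{\sqrt{2n\omega^2}},\qquad \tilde\ell(p)-\ell(p)=\frac{\chi'}{\sqrt{2n}}-(\tilde b-b)(p-z).
$$
Both quantities are $\tilde O(T^{-1/4})$ for bounded $p$. Taking $p=2q$ gives
$$
2\tilde b\,(q-\tilde q)=(\tilde b-b)(2q-z)-\chi'/\sqrt{2n}.
$$
Hence $q-\tilde q=\tilde O(T^{-1/4})$, and
$$
\sqrt\tau\,(q-\tilde q)\,\frac{\tilde b-b}{\tilde b}=\frac{\sqrt\tau}{2\tilde b^2}\Big[\frac{(2q-z)\chi^2}{2n\omega^2}-\frac{\chi\chi'}{2n\omega}\Big]=\frac{\chi^2}{b}+\tilde O(T^{-1/36}). \tag{7}
$$

*Step 2: The third stage is feasible.* Let $x_t=p_t-\tilde q$ and $e=\check q-\tilde q=\tilde O(T^{-1/6})$. Over Stages 1 and 2,
$$
\sum x_t=O(n_0)+\check U+2ne,\qquad \sum x_t^2=O(n_0)+\check q\check U-r+2e\check U+2ne^2 .
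$$
Both $U-\check U$ and $\tilde qU-\check q\check U$ are $\tilde O(T^{1/3})$. Stage 3 therefore runs $\mathrm{Pair}(\tilde q,\Delta_1,\Delta_2)$ with
$$
\Delta_1=\tilde O(T^{7/18}),\qquad \Delta_2=r+\tilde O(T^{1/3}).
$$
We have $\Delta_1^2/(2n)=\tilde O(T^{2/9})=o(\Delta_2)$ and $\Delta_2/n\to0$, so its prices are well defined and feasible.

Let $P$ be the set of the segment's periods in Stages 1–3. Then $|P|=O(T^{5/9})$, $\sum_Px_t=U$ and $\sum_Px_t^2=\tilde qU$. This proves (1).

*Step 3: The final price.* Applying (1) to $\ell$ gives
$$
M=\sqrt\tau\,\frac{b}{\tilde b}\,(q-\tilde q)+\sum_Px_t\varepsilon_t. \tag{8}
$$
Applying (1) to $\tilde\ell$, which vanishes at $2\tilde q$, gives $M=\sum_Px_t(D_t-\tilde\ell(p_t))$. We bound this sum stage by stage.

- Stage 1 contributes $\tilde O(\sqrt{n_0}+n_0T^{-1/4})=\tilde O(T^{1/6})$.
- Stage 2 contributes zero, because $\tilde\ell$ passes through both block averages.
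- In Stage 3, $x_t$ is constant on each block with $nx_t^2\le\Delta_2$. The noise thus contributes $\tilde O(\sqrt r)=\tilde O(T^{7/36})$. The remainder is $(\ell-\tilde\ell)(\tilde q)\Delta_1+(\tilde b-b)\Delta_2=\tilde O(T^{5/36})$.

So $M=\tilde O(T^{7/36})$. Since $H$ is bounded,
$$
y:=c-\tilde q=(M-H)/\sqrt\tau=\tilde O(T^{-11/36}),
$$
and $c$ is feasible.

*Step 4: The residual.* We have $p_t-c=x_t-y$ on $P$, and $p_t=c$ afterwards. Therefore
$$
\sqrt m\,u-Z=\sqrt m\,(q-c)+\sum_Px_t\varepsilon_t-y\sum_P\varepsilon_t-\sqrt m\,(\bar p-c)(1+\xi).
$$
Since $\sqrt m-\sqrt\tau=\tilde O(1)$, the previous steps give
$$
\sqrt m\,(q-c)=\sqrt\tau\,(q-\tilde q)-M+H+\tilde O(T^{-1/4}),
$$
$$
y\sum_P\varepsilon_t=\tilde O(T^{-1/36}),\qquad \sqrt m\,(\bar p-c)=\frac{U-|P|y}{\sqrt m}=\frac1{2b}+\tilde O(T^{-1/4}).
$$
Substituting (8) cancels $\sum_Px_t\varepsilon_t$ and leaves the expression in (7). Hence
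$$
\sqrt m\,u-Z-\frac1{2b}=\frac{\chi^2-1-\xi/2}{b}+H+\tilde O(T^{-1/36}). \tag{9}
$$

*Step 5: Taking expectations.* The left side of (9) and the explicit terms on its right have fourth moments bounded by a polynomial in $T$. The event $\mathcal E^c$ is therefore negligible in $L^2$.

On $\mathcal E$, all prices after Stage 1 tend to $q$. So the regret is $o(T)$ and Lemma 2 applies. The Stage 1 estimates are consistent in every epoch, so $H-h_{i,j}(\theta_{1:i})\to0$ in $L^2$. It follows that
$$
\rho-\Big[\frac{\chi^2-1-\xi/2}{b}+h_{i,j}(\theta_{1:i})-s_{G,j}(\theta_i)\Big]\to0\quad\text{in }L^2 .
$$
Given the arrivals and $\theta_{1:i}$, the pair $(\chi,\xi)$ is centered Gaussian with unit variances. Odd moments vanish, so $\chi^2-1-\xi/2$ has conditional mean zero and conditional variance $\frac94$. Thus
$$
\mathbb E[b\rho^2]\to\mathbb E\Big[\frac9{4b}\Big]+\mathbb E\big[b\,(h_{i,j}-s_{G,j})^2\big].
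$$
By Lemma 2, the Bayes regret of epoch $i$ is
$$
B_T(G)+\mathbb E\|h_i(\theta_{1:i})-s_G(\theta_i)\|^2_{\theta_i}+o(1). \tag{10}
$$
∎

## D. Meta Oracle Regret Analysis

**Proof of Theorem 1.** Bounded continuous functions are dense in $L^2(G)$, so Theorem 3 gives $\limsup(\mathrm{BR}^*_T-B_T)\le0$. Now choose policies within $1/T$ of optimal. Their regret is $O(\sqrt T)$, so Lemma 3 with $\Lambda=0$ gives $\liminf(\mathrm{BR}^*_T-B_T)\ge0$. ∎

**Proof of Theorem 2.** Necessarily $C\ge1$. For $\epsilon$ of either sign with $|\epsilon|\le1/(2C)$, put $g_\epsilon=(1-\epsilon)\hat g+\epsilon g$. Then $g_\epsilon\ge\hat g/2$, so $g_\epsilon$ is the density of a regular prior $G_\epsilon$. Its score satisfies $g_\epsilon s_{G_\epsilon}=(1-\epsilon)\hat g\,s_{\hat G}+\epsilon g\,s_G$. Expanding squares gives
$$
(1-\epsilon)\mathcal I(\hat G)+\epsilon\,\mathcal I(G)-\mathcal I(G_\epsilon)=\epsilon\,\delta_\epsilon,\qquad \delta_\epsilon=(1-\epsilon)\int_{\hat g>0}\frac{g\hat g}{g_\epsilon}\,\|s_{\hat G}-s_G\|_\theta^2\,d\theta .
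$$

Let $X_T(\cdot)=\mathrm{BR}_T(\pi_T,\cdot)-\mathrm{BR}^*_T(\cdot)$. The Bayes regret of a fixed policy is linear in the prior, as are the first two terms of $B_T$. Theorem 1 therefore gives
$$
0\le X_T(G_\epsilon)=(1-\epsilon)X_T(\hat G)+\epsilon\,\big(X_T(G)-\delta_\epsilon\big)+o(1).
$$
By assumption, $X_T(\hat G)\to0$. Positive $\epsilon$ thus gives $\liminf X_T(G)\ge\delta_\epsilon$, and negative $\epsilon$ gives $\limsup X_T(G)\le\delta_\epsilon$.

Finally, $\hat g/g_\epsilon\le2$ and $\mathbb E_G\|s_{\hat G}\|_\theta^2\le C\,\mathcal I(\hat G)$. By dominated convergence, $\delta_\epsilon\to\mathbb E_G\|s_{\hat G}-s_G\|_\theta^2$ as $\epsilon\to0$. ∎

## E. `Meta-Score-DP` Regret Analysis

**Proof of Theorem 4.** For (a), sum (10) over epochs and apply Theorem 1.

For (b), consider the statistic $A$ of Section 3.3 in epoch $i$ and segment $j$ under $\pi_T$. Let $\mathsf P^T_{ij}(\cdot\mid\theta_{1:i})$ be its conditional law. This kernel does not depend on the prior.

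Fix a probability measure $\nu$ on $\Omega$ with a positive continuous density. The measures $\nu^{\otimes i}\otimes\mathsf P^T_{ij}$ on $\Omega^i\times[-\infty,\infty]$ have a fixed first marginal, so they are tight. Along one subsequence of horizons, all $Nd$ of them converge weakly to limits of the form $\nu^{\otimes i}\otimes\mathsf P_{ij}$. With $b_j$ taken from $\theta_i$, define
$$
h_{i,j}(\theta_{1:i})=\frac1{b_j}\int x\,\mathsf P_{ij}(dx\mid\theta_{1:i})
$$
where the kernel has a finite second moment, and $h_{i,j}=0$ elsewhere.

Now let $G$ be regular. We may assume $\mathcal R_N(\pi,G)<\infty$. Each epoch has Bayes regret at least $\mathrm{BR}_T^*(G)$, so each has regret $O(\sqrt T)$. Lemma 3 then applies to every epoch. Consider the function
$$
(\theta_{1:i},x)\mapsto\frac{(x-b_js_{G,j}(\theta_i))^2\wedge\Lambda}{b_j}\ \prod_{l\le i}\frac{dG}{d\nu}(\theta_l).
$$
It is bounded. It is also continuous, because the score is continuous on $\{g>0\}$ and the product tends to zero as $\theta_i$ approaches $\{g=0\}$. Lemma 3, Theorem 1 and weak convergence give
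$$
\mathcal R_N(\pi,G)\ge\sum_{i,j}\mathbb E\int\frac{(x-b_js_{G,j}(\theta_i))^2\wedge\Lambda}{b_j}\ \mathsf P_{ij}(dx\mid\theta_{1:i}).
$$
Let $\Lambda\to\infty$ by monotone convergence. Where the kernel has infinite second moment, the inner integral is infinite. Elsewhere, Jensen's inequality bounds it below by $b_j(h_{i,j}-s_{G,j})^2$. ∎

**Proof of Corollary 1.** We may take $\phi$ to have compact support. On $\{g_0>0\}$,
$$
s_{G_\eta,j}=s_{G_0,j}+\eta^\top\mathcal D_j\phi .
$$

*Upper bound.* The map $\nabla\Psi(\eta)=\mathbb E_\eta\phi$ has positive definite derivative $F_\eta$, so it is a diffeomorphism onto an open set. Let $\Gamma$ be smooth, compactly supported, and equal to its inverse near $\nabla\Psi(\mathcal K)$. Set $\hat\eta_1=0$ and, for $i\ge2$,
$$
\hat\eta_i=\Gamma\Big(\frac1{i-1}\sum_{l<i}\phi(\theta_l)\Big).
$$
Since $\phi$ is bounded, Taylor's theorem gives, uniformly on $\mathcal K$,
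$$
\mathbb E_\eta\big[(\hat\eta_i-\eta)(\hat\eta_i-\eta)^\top\big]=\frac{F_\eta^{-1}}{i-1}+O(i^{-3/2}).
$$
Choose a bounded continuous $h^0$ with $\mathbb E_{G_0}\|h^0-s_{G_0}\|_\theta^2\le N^{-2}$, and let
$$
h_{i,j}=h^0_j(\theta_i)+\hat\eta_i^\top\mathcal D_j\phi(\theta_i).
$$
The ratio $g_\eta/g_0$ is bounded uniformly on $\mathcal K$, and $\hat\eta_i$ is independent of $\theta_i$. For $i\ge2$, the $i$th term of $\mathcal S_N$ is therefore $\kappa(\eta)/(i-1)+O(i^{-3/2}+N^{-1})$. The first term is $O(1)$. Sum over $i$ and apply Theorem 4(a).

*Lower bound.* Fix $\epsilon\in(0,1)$. Choose a ball around $\eta_0$ inside $\mathcal U$ on which $g_\eta\ge(1-\epsilon)g_{\eta_0}$ and $F_\eta\preceq(1+\epsilon)F_{\eta_0}$. Let $\Pi$ be a distribution with a $C^2$ density supported in this ball, and let $F_\Pi$ be its Fisher information matrix.

Take any score rule. For each fixed value $\theta$ of $\theta_i$, apply Lemma 5 to $h_{i,j}(\theta_{1:i-1},\theta)-s_{G_0,j}(\theta)$, viewed as an estimator of $\eta^\top\mathcal D_j\phi(\theta)$. Multiply by $(1-\epsilon)b_jg_{\eta_0}(\theta)$, integrate over $\theta$, and sum over $i$ and $j$:
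$$
\int\mathcal S_N(h,G_\eta)\,\Pi(d\eta)\ge(1-\epsilon)\sum_{i=1}^N\operatorname{tr}\Big[J_{\eta_0}\big((1+\epsilon)(i-1)F_{\eta_0}+F_\Pi\big)^{-1}\Big].
$$
The right side equals $\frac{1-\epsilon}{1+\epsilon}\kappa(\eta_0)\log N+O(1)$ and does not depend on $h$. Apply Theorem 4(b), let $N\to\infty$, and then let $\epsilon\to0$. ∎

**Proof of Corollary 2.** *Upper bound.* In epoch $i\ge2$, take a smooth compactly supported kernel of order $\gamma$ with bandwidth $\delta=i^{-1/(2\gamma+2d)}$. Let $\hat f$ be its convolution with the difference between the empirical law of $\theta_{1:i-1}$ and $G_0$. Put $\hat f=0$ for $i=1$.

Pointwise, $\hat f$ and $\nabla\hat f$ have bias $O(\delta^{\gamma-1})$ and variance $O(i^{-1}\delta^{-2d-2})$. Set
$$
h_{i,j}=\frac{\mathcal D_j(g_0+\hat f)}{\max\{g_0+\hat f,\ c_0\}}\ \text{ on }\mathcal Q,\qquad h_{i,j}=s_{G_0,j}\ \text{ elsewhere}.
$$
The error is zero outside $\mathcal Q$, and it is $O(|\hat f-f|+|\nabla\hat f-\nabla f|)$ inside. The $i$th risk is thus $O(i^{-(\gamma-1)/(\gamma+d)})$, and these risks sum to the stated order.

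Every density in the class is at most $2g_0$. For fixed $N$, approximating $h_i$ in $L^2(G_0^{\otimes i})$ by a bounded continuous function therefore changes its risk by an arbitrarily small amount, uniformly over the class. Theorem 4(a) now applies.

*Lower bound.* Let $\delta=N^{-1/(2\gamma+2d)}$, and place $\Theta(\delta^{-2d})$ disjoint cubes of side $\delta$ in $\mathcal Q$. Fix a nonzero smooth function with integral zero, supported inside the unit cube. Let $f_k$ be its rescaled copy on cube $k$, multiplied by $\epsilon\delta^\gamma$. For a small constant $\epsilon$, all the densities $g_0+\sum_k\pm f_k$ belong to $\mathcal G_\gamma$.

Flipping one sign changes the law of $N$ samples by Kullback–Leibler divergence $O(N\epsilon^2\delta^{2\gamma+2d})=O(\epsilon^2)$. For small $\epsilon$, the total variation distance is at most $1/2$. The same flip changes the first coordinate of the score on cube $k$ by
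$$
\frac{2\,(g_0\,\mathcal D_1f_k-f_k\,\mathcal D_1g_0)}{g_0^2-f_k^2}.
$$
This has squared $L^2$ norm of order $\delta^{2\gamma-2+2d}$. Indeed, the direction of $\mathcal D_1$ varies by $O(\delta)$ on the cube, and a nonzero compactly supported function has a nonzero derivative in every direction. The term containing $f_k\mathcal D_1g_0$ is smaller by a factor of order $\delta$.

Given any score rule, estimate each sign by the candidate score closer to $h_{i,1}(\theta_{1:i-1},\cdot)$ in $L^2$ on its cube. Since $b_1g$ is bounded below on $\mathcal Q$, each wrong sign costs at least a constant times $\delta^{2\gamma-2+2d}$. By Lemma 6, the risk in each epoch, averaged over signs, is at least a constant times $\delta^{2\gamma-2}$. Summing over epochs gives order $N\delta^{2\gamma-2}=N^{(d+1)/(d+\gamma)}$. Theorem 4(b) completes the proof. ∎

## F. Auxiliary Results

We use three standard results.

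**Lemma 4 (Gross 1975, with Pinsker's inequality).** *Let $\mu$ have density $f$ with respect to $\mathcal N(0,I)$, with $\sqrt f$ Lipschitz. Then*
$$
2\,\mathrm{TV}(\mu,\mathcal N(0,I))^2\le\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))\le\tfrac12\,\mathbb E_\mu|\nabla\log f|^2 .
$$

In Appendix B, the Lipschitz condition follows from $|\nabla g|^2\le2Cg$.

**Lemma 5 (van Trees inequality; Gill and Levit 1995).** *In the exponential family of Section 4.2, let $\eta$ have a distribution $\Pi$ with a compactly supported $C^2$ density and Fisher information matrix $F_\Pi$. For every vector $v$ and every estimator $\psi$ based on $l\ge0$ independent samples from $G_\eta$,*
$$
\int\mathbb E_\eta(\psi-v^\top\eta)^2\,\Pi(d\eta)\ge v^\top\Big(l\int F_\eta\,\Pi(d\eta)+F_\Pi\Big)^{-1}v .
$$

**Lemma 6 (Assouad's lemma; Tsybakov 2009, Chapter 2).** *Consider distributions indexed by $\{-1,1\}^k$, such that flipping one sign changes the distribution by at most $1/2$ in total variation. If the signs are drawn uniformly, every estimator gets at least $k/4$ of them wrong in expectation.*
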